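\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EL}{\mathbf E}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal gradient bounds on Rubinstein distances]{Optimal gradient bounds on Rubinstein distances for matching costs on configuration spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G55, 60H07, 60E15, 49Q22}
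\keywords{Poisson measure, Rubinstein distance, discrete gradient, Riesz product, negative Sobolev norm, isoperimetry}

\begin{abstract}
Decreusefond, Joulin and Savy bounded the Rubinstein distance to a Poisson
measure, for the total variation cost, by the mean $L^1$ norm of the discrete
gradient of the density. For densities in the domain of this gradient, we
prove such a bound whenever the cost is a nondecreasing concave function of the
total variation distance or of an $\ell^p$ matching distance, $p<\infty$. The
$L^1$ norm is replaced by the smallest seminorm possible on bounded
square-integrable functions, and the constant depends only on $p$. For the
$\ell^p$ matching distance itself, the best constant valid for all intensities
is exactly $p$. For $p=\infty$ and intensities of finite mass $m\ge1$, it is
$\log m+O(1)$. We compute the seminorm, up to constants, for the concave
functions of the total variation distance, and for the quadratic Wasserstein
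distance under Lebesgue intensity. Distance estimates for point processes and
isoperimetric inequalities follow.
\end{abstract}

\maketitle

\section{Introduction}

Consider a locally compact separable metric space $\Lambda$, a diffuse Radon
measure $\sigma\neq0$ on it, and the Poisson measure $\mu=\mu_\sigma$ on the
configuration space $\Gamma$ over $\Lambda$. A lower semi-continuous distance
$\rho$ on $\Gamma$ gives rise to the Rubinstein distance
\[
\T_\rho(\mu,\nu)=\inf_\gamma\int\rho(\omega,\eta)\dd\gamma(\omega,\eta),
\]
where $\gamma$ runs over the couplings of $\mu$ and $\nu$. Suppose that $\nu$
has a density $L$ in the domain of the discrete gradient
$\nabla_xL(\omega)=L(\omega+\ee_x)-L(\omega)$. Decreusefond, Joulin and Savy
\cite[Theorem~3.2]{DJS} proved that
\begin{equation}\label{eq:DJS}
\T_\rho(\mu,\nu)\le\E_\mu\|\nabla L\|_{L^1(\sigma)}
\end{equation}
for the total variation distance $\rho_1$ and the trivial distance $\rho_0$.
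For the Wasserstein distance $\rho_2$ they turned to other tools: a
differential gradient, whose bound is hard to evaluate, and a time change,
which needs a distinguished time axis.

The $L^1$ norm has remained the usual way to measure $\nabla L$, often written
in terms of the Papangelou intensity. See Decreusefond and Vasseur \cite{DV},
Pianoforte and Turin \cite{PT} and, for Gibbs reference measures, Schuhmacher
and Stucki \cite{SS}. Two lines of work suggest that the norm should depend on
$\rho$. For $\rho_0$ the $L^2$ norm can be used. On products of Poisson laws
this follows from Gordin's version \cite[Theorem~2.8]{G} of the inequality of
Ivanisvili, van Handel and Volberg \cite{IHV}, and related isoperimetric bounds
are due to Houdr\'e and Privault \cite{HP2}. For measures on the base space,
Peyre \cite{Pe} and Ledoux \cite{Le} bound Wasserstein distances by negative
Sobolev norms.

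Our aim is to find the right norm for each distance. There is a natural
candidate. For the distances considered here and bounded $h\in L^2(\sigma)$, it
is the speed at which the Poisson measure moves when its intensity is perturbed:
\[
\|h\|_\rho=\lim_{u\downarrow0}u^{-1}\,\T_\rho(\mu_\sigma,\mu_{(1+uh)\sigma}).
\]
Any seminorm which can replace the $L^1$ norm in \eqref{eq:DJS} must dominate
this one on such $h$. Our main result, Theorem~\ref{thm:main}, shows that this
obstruction is the only one, up to a constant:
\begin{equation}\label{eq:intro}
\T_\rho(\mu,\nu)\le C\,\E_\mu\|\nabla L\|_\rho .
\end{equation}
It applies to distances of \emph{order} $p$, that is, those which do not
increase under superposition and which contract by $s^{1/p}$ under thinning
with retention probability $s$. The distance $\rho_1$ has order $1$, and the
$\ell^p$ matching distance has order $p$. For $p<\infty$ we obtain $C=p$, and
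$C=20(p+3)$ for every nondecreasing concave function of such a distance. For
$p=\infty$ and finite $\sigma$ we obtain $C=2+\log(1+4\sigma(\Lambda))$.
Examples on the line show that $p$ cannot be lowered, and that the last
constant is exact up to a bounded additive term. The picture resembles that of
Pisier's inequality on the discrete cube, where a logarithmic factor is needed
in general and disappears under a cotype assumption \cite{IHV}.

For $\rho_1$, inequality \eqref{eq:intro} is exactly \eqref{eq:DJS}, which
therefore cannot be improved by a change of norm. For truncations and
fractional powers of $\rho_1$, we find the $L^1+L^2$ norm and Lorentz norms,
which can be arbitrarily smaller than the $L^1$ norm. For $\rho_2$ and an
absolutely continuous intensity on $\R^k$, we obtain a bound by a negative
Sobolev norm of the \emph{discrete} gradient, with the sharp constant $2$.
Under Lebesgue intensity this norm is equivalent to the optimal one. Thus a
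single gradient serves all three distances of \cite{DJS}. We do not claim to
recover the time-change bound \cite[Theorem~3.4]{DJS}, and we regard the case
of $\rho_0$ alone as essentially known.

We start from the semi-group covariance identity, as in \cite{HP1,DJS}. It
produces the seminorms $\|\cdot\|_\rho$ of all the intensities $s\sigma$,
$0<s<1$, and the problem is to compare them with the seminorm of $\sigma$.
Thinning does this for distances of finite order. For their concave functions
it may lose a factor $1/s$, which is not integrable. We overcome this with a
product over independent pieces of the configuration, modelled on the complex
Riesz products of Salem and Zygmund \cite{SZ}. It is applied scale by scale,
through a decomposition borrowed from real interpolation theory \cite{BK}.

Section~\ref{sec:prelim} introduces the distances and the seminorms. In
Section~\ref{sec:bounds} we prove the main theorem, compute the seminorms and
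establish optimality. Section~\ref{sec:appl} contains the applications.

\section{Preliminaries}\label{sec:prelim}

The space $\Gamma$ consists of the locally finite counting measures on
$\Lambda$, multiple points being allowed. It is Polish for the vague topology.
We write $\ee_x$ for the Dirac mass at $x$ and $\omega(g)=\int g\dd\omega$. The
symbols $\|\cdot\|_q$ and $\ip\cdot\cdot$ refer to $L^q(\sigma)$ and
$L^2(\sigma)$. Expectation under $\mu_{s\sigma}$ is denoted by $\E_s$, and
$\E=\E_1$. We put $\osc F=\sup F-\inf F$.

All distances on $\Gamma$ are lower semi-continuous and may take the value
$+\infty$. Let $\Lip(\rho)$ be the set of bounded Borel functions which are
$1$-Lipschitz for $\rho$. We shall use functions of the form
\begin{equation}\label{eq:infconv}
\omega\longmapsto\inf_{\eta\in S}\{g(\eta)+c\,\rho(\omega,\eta)\},\qquad c>0,
\end{equation}
where $S$ is a countable union of compact sets, on each of which $g$ is
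continuous. Such a function is Borel, being a countable infimum of lower
semi-continuous functions. Its truncation to a bounded interval is
$c$-Lipschitz.

The Kantorovich--Rubinstein duality reads
\begin{equation}\label{eq:dual}
\T_\rho(\mu,\nu)=\sup_{F\in\Lip(\rho)}\int F\dd(\nu-\mu).
\end{equation}
Indeed, by \cite[Theorem~5.10]{V}, the left side is the supremum of
$\int f\dd\nu-\int g\dd\mu$ over bounded continuous $f,g$ with
$f(\omega)-g(\eta)\le\rho(\omega,\eta)$. Take \eqref{eq:infconv} with $c=1$ and
$\mu(S)=1$, and truncate it at $\sup f$. This gives $F\in\Lip(\rho)$ with
$F\ge f$ everywhere and $F\le g$ on $S$.

\subsection{Distances on the configuration space}

We use the following distances.
\begin{description}
\item[Trivial distance] $\rho_0(\omega,\eta)=\one_{\{\omega\ne\eta\}}$.
\item[Total variation distance] $\rho_1(\omega,\eta)=|\omega-\eta|(\Lambda)$.
\item[Matching distances] For $\Lambda=\R^k$ and $1\le p\le\infty$,
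\[
w_p(\omega,\eta)=\inf_\beta\big\|\,|x-y|\,\big\|_{L^p(\beta)},
\]
where $\beta$ runs over the matchings, i.e.\ the configurations on
$\Lambda\times\Lambda$ with marginals $\omega$ and $\eta$. The Wasserstein
distance of \cite{DJS} is $\rho_2=w_2$.
\end{description}

A \emph{labelling} of $\omega$ gives its points independent uniform labels in
$[0,1]$. Let $\omega_I$ be the configuration of points whose label is in $I$.
Expectation over the labels is denoted by $\EL$.

\begin{definition}
A distance $D$ has \emph{order} $p\in[1,\infty]$ if:
\begin{itemize}
\item[(A)] $D(\omega+\zeta,\eta+\zeta)\le D(\omega,\eta)$ for all
$\omega,\eta,\zeta\in\Gamma$;
\item[(B)] whenever $D(\omega,\eta)<r$, the labellings of $\omega$ and $\eta$
can be coupled so that $\EL D(\omega_I,\eta_I)\le|I|^{1/p}r$ for every interval
$I\subset[0,1]$.
\end{itemize}
A \emph{gauge} is a nondecreasing concave function
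$\psi:(0,\infty)\to(0,\infty)$, extended by $\psi(0)=0$ and
$\psi(\infty)=\sup\psi$.
\end{definition}

A gauge may jump at $0$. In particular $\rho_0=\psi\circ\rho_1$ for
$\psi=\one_{(0,\infty]}$.

\begin{lemma}\label{lem:order}
The distance $\rho_1$ has order $1$, and $w_p$ has order $p$. If $D$ has some
order and $\psi$ is a gauge, then $\psi\circ D$ is a distance of order $\infty$.
\end{lemma}

\begin{proof}
The distance $\rho_1$ is the supremum of $\omega(g)-\eta(g)$ over compactly
supported continuous $g$ with $|g|\le1$, so it is lower semi-continuous. For
$w_p$, let $\omega_n\to\omega$ and $\eta_n\to\eta$ have matchings $\beta_n$ of
cost at most $r$. These live on the strip $\{|x-y|\le r\}$, on which both
projections are proper. So a subsequence converges vaguely to a matching of
$\omega$ and $\eta$, whose cost is at most $r$.

Property (A) is clear in both cases. For (B) and $\rho_1$, give the common
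points the same labels. For $w_p$, choose a matching of cost less than $r$, give
matched points the same label, and apply Jensen's inequality.

A gauge is subadditive and lower semi-continuous, so $\psi\circ D$ is a distance
satisfying (A). Property (B) is trivial if $D(\omega,\eta)\in\{0,\infty\}$.
Otherwise it follows from Jensen's inequality and the continuity of $\psi$ at
$D(\omega,\eta)$.
\end{proof}

\subsection{The discrete gradient and the seminorm of a distance}

Let $\Dom\nabla$ be the set of $F\in L^2(\mu)$ with
$\nabla F\in L^2(\mu\otimes\sigma)$. We recall some standard facts, for which we
refer to \cite[Chapters~4, 5 and 18--20]{LP} and \cite[Section~3]{LPS}.

For measurable $\varphi\ge0$, Mecke's formula states that
\[
\E\sum_{x\in\omega}\varphi(\omega-\ee_x,x)=\E\int\varphi(\omega,x)\dd\sigma(x).
\]
If $\omega$ has law $\mu$ and the intervals $I_j$ are disjoint, the
$\omega_{I_j}$ are independent, with laws $\mu_{|I_j|\sigma}$.

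For $F\in L^2(\mu_{s\sigma})$, the \emph{mean gradient}
$M_sF(x)=\E_s[\nabla_xF]$ is the kernel of the first chaos of $F$. As an element
of $L^2(\sigma)$ it depends only on the $\mu_{s\sigma}$-class of $F$, and
\begin{equation}\label{eq:bessel}
\|M_sF\|_2\le\Big(\frac{\Var_{\mu_{s\sigma}}F}{s}\Big)^{1/2}
\le\frac{\osc F}{2\sqrt s}.
\end{equation}

Let $\Pi_n$ be the projection of $L^2(\mu)$ on the $n$-th chaos. On
$\Dom\nabla$,
\begin{equation}\label{eq:form}
\E\ip{\nabla F}{\nabla G}=\sum_{n\ge1}n\,\E[\Pi_nF\,\Pi_nG].
\end{equation}
For bounded $F$ and $0<s<1$, Mehler's formula states that, $\mu$-almost surely,
\begin{equation}\label{eq:mehler}
Q_sF(\omega):=\EL\int F(\omega_{(s,1]}+\xi)\dd\mu_{s\sigma}(\xi)
=\sum_{n\ge0}(1-s)^n\,\Pi_nF(\omega).
\end{equation}

Finally, let $h\in L^2(\sigma)$ be bounded, with $h\ge-1$. Writing $J_n$ for the
multiple stochastic integrals, the density of $\mu_{(1+h)\sigma}$ with respect
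to $\mu$ is
\begin{equation}\label{eq:exp}
L_h=\sum_{n\ge0}\frac{J_n(h^{\otimes n})}{n!}\in\Dom\nabla,
\qquad\text{and}\qquad\nabla_xL_h=h(x)L_h .
\end{equation}

\begin{definition}
The \emph{seminorm of a distance} $\rho$ is
\[
\|h\|_\rho=\sup_{F\in\Lip(\rho)}\ip h{M_1F}
=\sup_{F\in\Lip(\rho)}\E[F\,J_1(h)]\in[0,\infty],\qquad h\in L^2(\sigma).
\]
\end{definition}

It is lower semi-continuous on $L^2(\sigma)$, hence Borel.
Proposition~\ref{prop:min} identifies it with the limit in the introduction. We
have
\begin{equation}\label{eq:L1}
\|h\|_{\rho_1}=\|h\|_1 .
\end{equation}
Indeed, $|M_1F|\le1$ for $F\in\Lip(\rho_1)$. Conversely, if $|g|\le1$ and $g$
has compact support, the truncations of $\omega(g)$ belong to $\Lip(\rho_1)$,
and their mean gradients tend to $g$ in $L^2(\sigma)$ by \eqref{eq:bessel}.

\section{Optimal upper bounds on Rubinstein distances}\label{sec:bounds}

Throughout this section, $\nu$ is a probability measure on $\Gamma$ with density
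$L\in\Dom\nabla$ with respect to $\mu$. The measure $\sigma$ may be infinite
unless otherwise stated.

\subsection{An abstract upper bound}

The following argument is that of \cite{HP1,DJS}, except that the semi-group is
left on the test function, as in \cite{IHV}. We write $F^\zeta=F(\zeta+\cdot)$.

\begin{proposition}\label{prop:abstract}
Let $\rho$ satisfy \textup{(A)}. Let
$B:(0,1)\times L^2(\sigma)\to[0,\infty]$ be a Borel function such that
$\ip h{M_sF}\le B(s,h)$ for all $F\in\Lip(\rho)$. Then
\[
\T_\rho(\mu,\nu)\le\E\int_0^1B(s,\nabla L)\dd s .
\]
\end{proposition}

\begin{proof}
Let $F\in\Lip(\rho)$. Since $\int_0^1n(1-s)^{n-1}\dd s=1$, formulas
\eqref{eq:form} and \eqref{eq:mehler} give
\[
\int F\dd(\nu-\mu)=\sum_{n\ge1}\E[\Pi_nF\,\Pi_nL]
=\int_0^1\frac{\E\ip{\nabla L}{\nabla Q_sF}}{1-s}\dd s ,
\]
the series being absolutely convergent. An added point has its label in $(s,1]$
with probability $1-s$. Hence, with $\zeta=\omega_{(s,1]}$,
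\[
\nabla_xQ_sF(\omega)=(1-s)\,\EL[M_sF^{\zeta}(x)].
\]
By (A), $F^\zeta\in\Lip(\rho)$. Fubini's theorem, which applies by
\eqref{eq:bessel}, yields
$\ip h{\nabla Q_sF(\omega)}\le(1-s)B(s,h)$ for all $\omega$ and all
$h\in L^2(\sigma)$. Take $h=\nabla L(\omega)$ and use \eqref{eq:dual}.
\end{proof}

\subsection{An upper bound by the seminorm of the distance}

Here is our main result.

\begin{theorem}\label{thm:main}
Let $D$ be a distance of order $p$, and let $\nu$ have density
$L\in\Dom\nabla$.
\begin{itemize}
\item[(i)] If $p<\infty$, then
\[
\T_D(\mu,\nu)\le p\,\E\|\nabla L\|_D .
\]
\item[(ii)] If $p<\infty$, then for every gauge $\psi$,
\[
\T_{\psi\circ D}(\mu,\nu)\le20(p+3)\,\E\|\nabla L\|_{\psi\circ D}.
\]
\item[(iii)] If $p=\infty$ and $m=\sigma(\Lambda)<\infty$, then
\[
\T_D(\mu,\nu)\le\big(2+\log(1+4m)\big)\,\E\|\nabla L\|_D .
\]
\end{itemize}
\end{theorem}

By \eqref{eq:L1}, part (i) with $D=\rho_1$ is \eqref{eq:DJS}. Part (ii) needs
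three lemmas. The first is the key one. It carries a test function from
intensity $s\sigma$ to intensity $\sigma$ and keeps its mean gradient exactly,
while its size grows only like $s^{-1/2}$. A Lipschitz condition with an
infinite constant is understood to be void.

\begin{lemma}\label{lem:riesz}
Let $D$ have order $p$, and let $0<s<1$, $0<a<\infty$, $0<b\le\infty$. Let $F$
be Borel and $b$-Lipschitz for $D$, with $\osc F\le a$. Then there is a Borel
function $G$ such that
\[
M_1G=M_sF,\qquad|G|\le\tfrac52\,a\,s^{-1/2},
\]
and $G$ is $\frac53\,b\,s^{1/p-1}$-Lipschitz for $D$.
\end{lemma}

\begin{proof}
Let $n=\lfloor1/s\rfloor$, so that $ns\ge1/2$. Choose disjoint intervals
$I_1,\dots,I_n$ of length $s$ in $[0,1]$, and set
\[
U=1+\mathrm i\,\frac{F-\E_sF}{a\sqrt n},\qquad
G(\omega)=\frac{a\sqrt n}{ns}\,\operatorname{Im}\EL\prod_{j=1}^nU(\omega_{I_j}).
\]
As $|U|^2\le1+1/n$, any product of at most $n$ values of $U$ has modulus at most
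$\sqrt e$. Therefore $|G|\le a\sqrt e/(s\sqrt n)\le a\sqrt{2e/s}$, and
$\sqrt{2e}<5/2$.

Let $b<\infty$ and $D(\omega,\eta)<r$, and couple the labellings as in (B).
Changing the factors one at a time, we get
\[
|G(\omega)-G(\eta)|\le\frac{\sqrt e}{ns}\sum_{j=1}^n
\EL|F(\omega_{I_j})-F(\eta_{I_j})|\le\sqrt e\,b\,s^{1/p-1}r .
\]
Since $\sqrt e<5/3$, the Lipschitz bound follows.

Under $\mu$, the $\omega_{I_j}$ are independent with law $\mu_{s\sigma}$, and
$\E_sU=1$. An added point $x$ falls in each $I_j$ with probability $s$, and then
changes only the $j$-th factor. Hence
\[
M_1G(x)=\frac{a\sqrt n}{ns}\cdot ns\cdot\operatorname{Im}\E_s[\nabla_xU]=M_sF(x).
\qedhere
\]
\end{proof}

The next two lemmas adapt the decomposition behind the $K$-divisibility theorem
\cite{BK}. For a gauge $\psi$, the function $t(r)=\psi(r)/r$ is nonincreasing.
We put $t(0)=\lim_{r\downarrow0}t(r)\in(0,\infty]$.

\begin{lemma}\label{lem:scales}
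For every $r_0\in(0,\infty)$ there is a sequence $r_0>r_1>\cdots$, either finite
and ending at $0$, or infinite with $\psi(r_j)\to0$, such that the numbers
\[
a_0=2\psi(r_0),\qquad a_j=\psi(r_{j-1})\quad(j\ge1),\qquad b_j=t(r_j)\quad(j\ge0)
\]
satisfy $\sum_ja_j\le4\psi(r_0)$, $\sum_jb_j\le3t(0)$ and
\begin{equation}\label{eq:scales}
\sum_j\min(a_j,b_jr)\le6\psi(r),\qquad0<r\le\infty .
\end{equation}
If $t(0)<\infty$, the sequence is finite.
\end{lemma}

\begin{proof}
Given $r_{j-1}>0$, let $r_j$ be the largest $r>0$ such that
\[
\psi(r)\le\psi(r_{j-1})/2\qquad\text{and}\qquad t(r)\ge2t(r_{j-1}).
\]
If there is none, put $r_j=0$ and stop. Summing geometric series gives all the
claims except \eqref{eq:scales} for $r\le r_0$.

Such an $r$ lies in some interval $(r_j,r_{j-1}]$. The terms of index less than
$j$ contribute at most $2t(r_{j-1})r\le2\psi(r)$. Those of index greater than
$j$ contribute at most $2\psi(r_j)\le2\psi(r)$. It remains to bound the $j$-th
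term by $2\psi(r)$. If $\psi(r)>\psi(r_{j-1})/2$, then $a_j\le2\psi(r)$.
Otherwise the maximality of $r_j$ forces $t<2t(r_{j-1})$ on $(r_j,r]$, so
$b_jr\le2t(r_{j-1})r\le2\psi(r)$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $F\in\Lip(\psi\circ D)$ take values in $[0,R]$, and let $0<s\le1$. There are
Borel functions $F^{(r)}:\Gamma\to[0,R]$, $r>0$, nonincreasing in $r$, such that
$F^{(r)}$ is $t(r)$-Lipschitz for $D$ and
\[
0\le F-F^{(r)}\le\psi(r)\qquad\mu_{s\sigma}\text{-a.s.}
\]
\end{lemma}

\begin{proof}
By Lusin's theorem, $\mu_{s\sigma}$ is carried by a countable union $S$ of
compact sets, on each of which $F$ is continuous. Put
\[
F^{(r)}(\omega)=R\wedge\inf_{\eta\in S}\{F(\eta)+t(r)D(\omega,\eta)\}.
\]
Then $F^{(r)}\le F$ on $S$. Moreover $F^{(r)}\ge F-\psi(r)$, because
$\psi(u)\le\psi(r)+t(r)u$ for all $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $F\in\Lip(D)$ and $G(\omega)=\EL F(\omega_{[0,s]})$. Then $M_1G=sM_sF$,
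and $s^{-1/p}G\in\Lip(D)$ by (B). So, for every $p\in[1,\infty]$,
\begin{equation}\label{eq:thin}
\ip h{M_sF}\le s^{1/p-1}\|h\|_D,\qquad0<s\le1 .
\end{equation}
For $p<\infty$ we have $\int_0^1s^{1/p-1}\dd s=p$, and
Proposition~\ref{prop:abstract} concludes.

(ii) Fix $s\in(0,1)$ and $F\in\Lip(\psi\circ D)$. We may assume $\inf F=0$. Then
$R=\sup F$ is finite and at most $\psi(\infty)$, so there is $r_0$ with
$2\psi(r_0)\ge R$. Apply Lemmas~\ref{lem:scales} and \ref{lem:approx}, and set
$F^{(0)}=F$, which is $t(0)$-Lipschitz for $D$.

Let $F_0=F^{(r_0)}$. For $j\ge1$, let $F_j$ be the truncation of
$F^{(r_j)}-F^{(r_{j-1})}$ to $[0,a_j]$. Each $F_j$ is $2b_j$-Lipschitz for $D$,
and $\osc F_j\le a_j$. Outside a $\mu_{s\sigma}$-null set the truncations have
no effect and $F=\sum_jF_j$.

Let $G_j$ be associated with $F_j$ by Lemma~\ref{lem:riesz}. Since
$\sum_ja_j<\infty$, the series $\sum_jF_j$ and $G=\sum_jG_j$ converge uniformly.
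So $G$ is bounded, and $M_1G=M_sF$ in $L^2(\sigma)$ by \eqref{eq:bessel}. For
$\omega\ne\eta$ and $r=D(\omega,\eta)$, inequality \eqref{eq:scales} gives
\begin{align*}
|G(\omega)-G(\eta)|
&\le\sum_j\min\big(5s^{-1/2}a_j,\ \tfrac{10}3s^{1/p-1}b_jr\big)\\
&\le\big(30s^{-1/2}+20s^{1/p-1}\big)\psi(r).
\end{align*}
Hence
\[
\ip h{M_sF}=\ip h{M_1G}\le\big(30s^{-1/2}+20s^{1/p-1}\big)\|h\|_{\psi\circ D}.
\]
The factor has integral $60+20p$ over $(0,1)$, and
Proposition~\ref{prop:abstract} applies.

(iii) Fix $h\in L^2(\sigma)\subset L^1(\sigma)$ and $R>0$. Let $A<\infty$ be the
supremum of $\ip h{\nabla F(\emptyset)}$ over the $F\in\Lip(D)$ with $|F|\le R$.
This class is stable under $F\mapsto-F$ and $F\mapsto F^\zeta$. So its members
satisfy $|\ip h{\nabla F(\zeta)}|\le A$ for all $\zeta$.

Let $u=1/(1+4m)$. The empty configuration has $\mu_{u\sigma}$-probability
$e^{-um}\ge3/4$, and by \eqref{eq:thin},
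\[
e^{-um}\ip h{\nabla F(\emptyset)}-(1-e^{-um})A\le\ip h{M_uF}\le\|h\|_D/u .
\]
Taking the supremum over $F$ gives $A\le2\|h\|_D/u$. As $R$ is arbitrary,
$\ip h{M_sF}\le2\|h\|_D/u$ for all $s$ and all $F\in\Lip(D)$. In
Proposition~\ref{prop:abstract}, use this bound for $s\le u$ and \eqref{eq:thin}
for $s>u$. The resulting constant is $2+\log(1/u)$.
\end{proof}

\subsection{Concave functions of the total variation distance}

Since $\rho_1$ takes no value in $(0,1)$, replacing $\psi(r)$ by
$\psi(r)\wedge\psi(1)r$ does not change $\psi\circ\rho_1$. So we may assume that
$\psi$ is linear on $[0,1]$. Let $\mathcal G_\psi$ be the set of bounded Borel
functions $g$ with compact support such that
\[
\|g\one_A\|_2\le\psi\big(\sqrt{\sigma(A)}\big)\quad\text{for all Borel }A\subset\Lambda,
\]
and let $N_\psi(h)=\sup_{g\in\mathcal G_\psi}\ip hg$.

\begin{theorem}\label{thm:tv}
Let $\psi$ be a gauge which is linear on $[0,1]$. Then
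\begin{equation}\label{eq:tvnorm}
\tfrac1{40}N_\psi(h)\le\|h\|_{\psi\circ\rho_1}\le\tfrac32N_\psi(h),
\qquad h\in L^2(\sigma).
\end{equation}
If $\nu$ has density $L\in\Dom\nabla$, then
\begin{equation}\label{eq:tv}
\T_{\psi\circ\rho_1}(\mu,\nu)\le2\,\E N_\psi(\nabla L),
\end{equation}
and, for every $r\in[1,\infty)$,
\begin{equation}\label{eq:trunc}
\T_{\rho_1\wedge r}(\mu,\nu)\le
\E\inf\big\{\|h_1\|_1+r\|h_2\|_2:\ h_1+h_2=\nabla L\big\}.
\end{equation}
\end{theorem}

The splitting in \eqref{eq:trunc} may depend on $\omega$. The choice $h_2=0$
gives back \eqref{eq:DJS}, with $r=1$ for $\rho_0$ and $r\to\infty$ for
$\rho_1$. For the distance $\rho_1^\theta$, $0<\theta<1$, the norm $N_\psi$ is
of Lorentz type. With $v(u)=1\wedge u^{(\theta-1)/2}$ and $h^*$ the decreasing
rearrangement of $|h|$,
\[
\sqrt\theta\int_0^\infty h^*v\dd u\le N_\psi(h)\le\int_0^\infty h^*v\dd u .
\]
This follows from the Hardy--Littlewood rearrangement theorem, since the
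constraint defining $\mathcal G_\psi$ implies $g^*\le v$ and is implied by
$g^*\le\sqrt\theta\,v$.

\begin{proof}
Let $F\in\Lip(\psi\circ\rho_1)$, with $F\ge0$ without loss of generality, and
let $0<\sigma(A)<\infty$. Use Lemma~\ref{lem:approx} with
$r=\sqrt{\sigma(A)}$. We have $|M_sF^{(r)}|\le t(r)$, and
$\|M_s(F-F^{(r)})\|_2\le\psi(r)/(2\sqrt s)$ by \eqref{eq:bessel}. Thus
\[
\|\one_AM_sF\|_2\le\Big(1+\frac1{2\sqrt s}\Big)\psi\big(\sqrt{\sigma(A)}\big).
\]
Exhausting $\Lambda$ by compact sets, we get
$\ip h{M_sF}\le(1+\frac1{2\sqrt s})N_\psi(h)$. The case $s=1$ is the upper bound
in \eqref{eq:tvnorm}, and Proposition~\ref{prop:abstract} gives \eqref{eq:tv}.

If $F\in\Lip(\rho_1\wedge r)$, then $|M_sF|\le1$ and
$\|M_sF\|_2\le r/(2\sqrt s)$. So Proposition~\ref{prop:abstract} applies with
$B(s,h)=\inf\{\|h_1\|_1+\frac r{2\sqrt s}\|h_2\|_2:h_1+h_2=h\}$. The integral of
an infimum is at most the infimum of the integrals, which proves
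\eqref{eq:trunc}.

For the lower bound, let $g\in\mathcal G_\psi$. Changing signs, we may assume
$gh\ge0$. Note that $\|g\|_\infty\le\psi(1)=t(0)$. Take a compact set $A_0$ of
positive measure outside which $g$ vanishes. Apply Lemma~\ref{lem:scales} with
$r_0=\sqrt{\sigma(A_0)}$; the sequence is finite. As $\sigma$ is diffuse, there
are sets $A_0\supset A_1\supset\cdots$, the last one empty, such that
$\sigma(A_j)=r_j^2$ and, up to null sets, the values of $|g|$ on $A_j$ dominate
those outside $A_j$. For $j\ge1$, the function
$g_j=g\one_{A_{j-1}\setminus A_j}$ then satisfies
\[
\|g_j\|_2\le a_j,\qquad|g_j|\le b_j ,
\]
the second bound holding everywhere after a change on a null set.

Let $X_j=\omega(g_j)-\int g_j\dd\sigma$, and let $G_j$ be its truncation to
$[-2a_j-b_j,2a_j+b_j]$. Then $\nabla_xG_j$ lies between $0$ and $g_j(x)$. It
equals $g_j(x)$ on $\{|X_j|\le2a_j\}$, an event of probability at least $3/4$ by
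Chebyshev's inequality. So $G=\sum_{j\ge1}G_j$ satisfies
$\ip h{M_1G}\ge\frac34\ip hg$. On the other hand, if
$r=\rho_1(\omega,\eta)\ge1$, Lemma~\ref{lem:scales} gives
\[
|G(\omega)-G(\eta)|\le\sum_{j\ge1}\min(4a_j+2b_j,\,b_jr)
\le24\psi(r)+6\psi(1)\le30\psi(r).
\]
Hence $\|h\|_{\psi\circ\rho_1}\ge\frac1{40}\ip hg$.
\end{proof}

\subsection{Matching distances}

Let $\Lambda=\R^k$, let $\sigma$ be absolutely continuous, and let $q$ be the
conjugate exponent of $p$. Writing $\partial g$ for the Euclidean gradient,
define
\[
S_p(h)=\sup\big\{\ip hg:\ g\in L^2(\sigma)\text{ bounded and $1$-Lipschitz},\
\|\partial g\|_q\le1\big\}.
\]
Because of the two constraints on $\partial g$, this is at most the homogeneous
$W^{-1,p}(\sigma)$ norm of $h$, and also at most its $W^{-1,1}$ norm.

\begin{theorem}\label{thm:wp}
Let $\sigma$ be absolutely continuous on $\R^k$. Then
$\|h\|_{w_p}\le S_p(h)$ for all $h\in L^2(\sigma)$ and $p\in[1,\infty]$.
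Consequently, if $p<\infty$ and $\nu$ has density $L\in\Dom\nabla$,
\begin{equation}\label{eq:wp}
\T_{w_p}(\mu,\nu)\le p\,\E S_p(\nabla L).
\end{equation}
If $\sigma$ is the Lebesgue measure, then also $S_2(h)\le C_k\|h\|_{\rho_2}$,
where $C_k$ depends only on $k$.
\end{theorem}

The upper bound rests on the Rademacher property, due to R\"ockner and Schied
\cite{RS} for $p=2$. For the reverse bound we transfer to $\Gamma$ the Lipschitz
truncation method of Acerbi and Fusco \cite{AF}.

\begin{proof}
\emph{Upper bound.} Let $F\in\Lip(w_p)$. The map $x\mapsto F(\omega+\ee_x)$ is
$1$-Lipschitz. Let $u(\omega,x)$ be its gradient, set to $0$ where it does not
exist. Then $g=M_1F\in L^2(\sigma)$ is bounded and $1$-Lipschitz, and
$\partial g(x)=\E u(\cdot,x)$ almost everywhere. This settles the case $p=1$.

Let $p>1$. Fix a ball $O$, and condition on the configuration outside $O$ and on
the number of points in $O$. The positions of these points have an absolutely
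continuous law. As a function of them, $F$ is $1$-Lipschitz for the $\ell^p$ sum
of the Euclidean norms. By Rademacher's theorem,
$\sum_{x\in\omega\cap O}|u(\omega-\ee_x,x)|^q\le1$ almost surely. Letting $O$
increase to $\R^k$ and using Mecke's formula, we obtain
\begin{equation}\label{eq:rad}
\int\E|u(\cdot,x)|^q\dd\sigma(x)\le1 .
\end{equation}
By Jensen's inequality, $\|\partial g\|_q\le1$. So $\|h\|_{w_p}\le S_p(h)$, and
\eqref{eq:wp} follows from Theorem~\ref{thm:main}(i).

\emph{Reverse bound.} Let $\sigma$ be the Lebesgue measure. For $r>0$, let
$\mathcal H_r$ be the set of Lipschitz functions $g$ with
\[
\|\partial g\|_2,\ \|\partial g\|_\infty\le1,\qquad\|g\|_2,\ \|g\|_\infty\le r .
\]
Let $H_r=\sup_{g\in\mathcal H_r}\ip hg$. This number is finite and increases to
$S_2(h)$ as $r\to\infty$. By cut-off and mollification, the smooth compactly
supported elements of $\mathcal H_r$ are $L^2$-dense in it. Fix such a $g$. We
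shall write it as the mean gradient of a Lipschitz function plus an element of
$\frac12\mathcal H_r$.

Let $\gamma\le1$ be the Hardy--Littlewood maximal function of $|\partial g|$. By
the maximal theorem and the pointwise inequality of \cite{BH}, there is $c_k$
such that
\[
\|\gamma\|_2\le c_k,\qquad
|g(x)-g(y)|\le c_k|x-y|\,(\gamma(x)+\gamma(y))\quad\text{for all }x,y .
\]
Let $X(\omega)=\omega(g)-\int g\dd\sigma$. For $R\ge2$, put
\[
\Omega=\{\omega:\ \omega(\gamma^2)\le R^2,\ |X(\omega)|\le Rr\},\qquad\ell=2c_kR .
\]
The Cauchy--Schwarz inequality along a matching shows that $X$ is
$\ell$-Lipschitz for $\rho_2$ on $\Omega$. Apply \eqref{eq:infconv} to $X$, with
$c=\ell$, on a $\sigma$-compact subset of $\Omega$ of the same $\mu$-measure, and
truncate to $[-Rr,Rr]$. This gives a Borel $\ell$-Lipschitz function $F$ with
$|F|\le Rr$, such that $Y=X-F$ vanishes almost surely on $\Omega$. By Mecke's
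formula, $Y(\omega+\ee_x)=0$ for almost all $(\omega,x)$ with
$\omega+\ee_x\in\Omega$.

The Laplace functional of $\mu$ gives $\E e^{\omega(\gamma^2)}\le e^{2c_k^2}$
and $\E e^{\pm X/r}\le e$. Adding a point changes $\omega(\gamma^2)$ by at most
$1$, and $X$ by at most $r$. Hence, for some $c'_k$ and all $x$,
\[
\mu(\Omega^c)\le\delta,\qquad\mu\{\omega:\omega+\ee_x\notin\Omega\}\le\delta,
\qquad\text{where }\delta=c_k'e^{-R}.
\]

Consider the Lipschitz function $f=M_1Y=g-M_1F$, and let $u$ be associated with
$F$ as above. The gradient of a Lipschitz function vanishes almost everywhere on
its zero set. So, for almost every $x$,
\begin{align*}
|\partial f(x)|
&=\big|\E\big[(\partial g(x)-u(\omega,x))\one_{\{\omega+\ee_x\notin\Omega\}}\big]\big|\\
&\le\sqrt\delta\,\big(|\partial g(x)|+(\E|u(\cdot,x)|^2)^{1/2}\big).
\end{align*}
By $|u|\le\ell$ and \eqref{eq:rad} for $F/\ell$, both $\|\partial f\|_\infty$
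and $\|\partial f\|_2$ are at most $\sqrt\delta(1+\ell)$.

Next, $\E X^2\le r^2$ and $\E X^4=3\|g\|_2^4+\|g\|_4^4\le4r^4$. Since
$|Y|\le|X|+Rr$, H\"older's inequality and \eqref{eq:bessel} give
\begin{align*}
\|f\|_2&\le(\E Y^2)^{1/2}\le\delta^{1/4}(2+R)r,\\
|f(x)|&\le\E|Y(\omega+\ee_x)|+\E|Y|\le2\sqrt\delta\,(2+R)r\quad\text{for a.e. }x .
\end{align*}
Thus $2f\in\mathcal H_r$ for a value of $R$ depending only on $k$. It follows
that
\[
\ip hg=\ip h{M_1F}+\ip hf\le\ell\|h\|_{\rho_2}+\tfrac12H_r .
\]
Taking the supremum over $g$ gives $H_r\le2\ell\|h\|_{\rho_2}$. Now let
$r\to\infty$.
\end{proof}

\subsection{Optimality}

We first show that the seminorm cannot be improved. By Lemma~\ref{lem:order},
the next statement covers all the distances in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:min}
Let $\rho$ have order $\infty$, and let $h\in L^2(\sigma)$ be bounded. Then
\[
\|h\|_\rho=\lim_{u\downarrow0}u^{-1}\T_\rho(\mu,\mu_{(1+uh)\sigma}).
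\]
Moreover, let $N:L^2(\sigma)\to[0,\infty]$ be Borel and positively homogeneous,
and suppose that $\T_\rho(\mu,L\mu)\le\E N(\nabla L)$ for all probability
densities $L\in\Dom\nabla$. Then $N(h)\ge\|h\|_\rho$.
\end{proposition}

\begin{proof}
Let $F\in\Lip(\rho)$ and $\phi(u)=\E[FL_{uh}]$. By \eqref{eq:exp},
$\phi'(0)=\ip h{M_1F}$. So the lower limit is at least $\|h\|_\rho$.

Now let $u>0$ with $s=1-u\|h\|_\infty>0$, and let $0\le v\le u$. The same
formula at the intensity $(1+vh)\sigma$, in the direction $h/(1+vh)$, gives
\[
\phi'(v)=\int h(x)\int\nabla_xF\dd\mu_{(1+vh)\sigma}\dd\sigma(x)
=\int\ip h{M_sF^\zeta}\dd\mu_{(1+vh-s)\sigma}(\zeta).
\]
By \eqref{eq:thin}, $\phi'(v)\le\|h\|_\rho/s$. Hence
$\T_\rho(\mu,\mu_{(1+uh)\sigma})\le u\|h\|_\rho/s$, which proves the limit. The
last claim follows, since $\E N(\nabla L_{uh})=uN(h)$.
\end{proof}

For the constants we use the familiar near-extremal functions of Hardy's
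inequality.

\begin{proposition}\label{prop:sharp}
Let $\Lambda=\R$. Suppose that
$\T_{w_p}(\mu_\sigma,L\mu_\sigma)\le C\,\E\|\nabla L\|_{w_p}$ for all
probability densities $L\in\Dom\nabla$.
\begin{itemize}
\item[(a)] If $p<\infty$ and this holds for all finite absolutely continuous
$\sigma$, then $C\ge p$.
\item[(b)] If $p=\infty$ and this holds for all absolutely continuous $\sigma$
of mass $m$, then $C\ge\log(1+m)-1$.
\end{itemize}
The same is true with $S_p$ in place of $\|\cdot\|_{w_p}$.
\end{proposition}

In particular, the linear growth in $p$ of the constant in
Theorem~\ref{thm:main}(ii) is necessary. We have not optimized its numerical
factors.

\begin{proof}
By Theorem~\ref{thm:wp} it suffices to treat $S_p$. Let $\pi$ be a probability
measure on $[x_0,\infty)$ with finite mean, positive density $f$ and tail
$\bar\pi(x)=\pi([x,\infty))$. Put
\[
\sigma=m\pi,\qquad\tau=m\,\pi(\,\cdot\mid[x_0,x_0+1]),\qquad
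h=\frac{\mathrm d\tau}{\mathrm d\sigma}-1 .
\]
We take $L=L_h$, the density of $\mu_\tau$, so that $\E S_p(\nabla L)=S_p(h)$.
The function $V(x)=\int_{x_0}^xh\dd\pi$ satisfies $0\le V\le\bar\pi$. For
bounded Lipschitz $g$ we have $\ip hg=-m\int_{x_0}^\infty g'V\dd x$. H\"older's
inequality then gives $S_p(h)\le\|\bar\pi/f\|_p$.

Let $\Phi(\omega)$ be the $\ell^p$ norm of the list of points of a finite
configuration $\omega$. By Minkowski's inequality,
\[
\T_{w_p}(\mu_\sigma,\mu_\tau)\ge\int\Phi\dd\mu_\sigma-\int\Phi\dd\mu_\tau .
\]

(a) Take $x_0=1$ and $\bar\pi(x)=x^{-\alpha}$ with $\alpha>p$. Let
$A^p=\int x^p\dd\pi=\alpha/(\alpha-p)$. As $\bar\pi/f=x/\alpha$, we get
$S_p(h)\le m^{1/p}A/\alpha$. Also $\int\Phi\dd\mu_\tau\le2m^{1/p}$. By the law
of large numbers and Fatou's lemma,
$\liminf_{m\to\infty}m^{-1/p}\int\Phi\dd\mu_\sigma\ge A$. Therefore
$C\ge\alpha(1-2/A)$, which tends to $p$ as $\alpha\downarrow p$.

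(b) Take $x_0=0$ and $\bar\pi(x)=e^{-x}$. Then $S_\infty(h)\le1$ and
$\int\Phi\dd\mu_\tau\le1$, while
\[
\int\Phi\dd\mu_\sigma=\int_0^\infty(1-e^{-me^{-x}})\dd x
=\int_0^m\frac{1-e^{-u}}u\dd u\ge\log(1+m).\qedhere
\]
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Distance estimates for point processes}

Suppose that $L\in\Dom\nabla$ and that $\nu$ has a Papangelou intensity
$\lambda$, so that $L(\omega+\ee_x)=\lambda(x,\omega)L(\omega)$. Then
$\nabla L=(\lambda-1)L$, and each bound of Theorem~\ref{thm:main} takes the form
\[
\T_\rho(\mu,\nu)\le C\int\|\lambda(\cdot,\omega)-1\|_\rho\dd\nu(\omega).
\]
For $\rho_1$ and finite $\sigma$ this is the estimate of \cite{DV}.

\medskip\noindent\textbf{\textit{The Wasserstein distance.}}
Let $\sigma$ be the Lebesgue measure on $\R^k$, $k\ge3$. The Sobolev inequality
$\|g\|_{2k/(k-2)}\le K_k\|\partial g\|_2$ gives
$S_2(h)\le K_k\|h\|_{2k/(k+2)}$. So \eqref{eq:wp} yields
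\[
\T_{\rho_2}(\mu,\nu)\le2K_k\int\|\lambda(\cdot,\omega)-1\|_{2k/(k+2)}\dd\nu(\omega).
\]

\medskip\noindent\textbf{\textit{Gibbs processes.}}
Let $m=\sigma(\Lambda)<\infty$, and let $f:\Lambda^2\to[0,1]$ be symmetric and
Borel. Let $L$ be proportional to $\prod_{\{x,y\}\subset\omega}(1-f(x,y))$.

\begin{proposition}
For every gauge $\psi$ which is linear on $[0,1]$,
\[
\T_{\psi\circ\rho_1}(\mu,\nu)\le2\psi(\sqrt m)
\Big(\int\big(\|f(x,\cdot)\|_1^2+\|f(x,\cdot)\|_2^2\big)\dd\sigma(x)\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
The density is bounded, so it belongs to $\Dom\nabla$. We have
$0\le1-\lambda(x,\omega)\le\sum_{y\in\omega}f(x,y)$. Since $L$ does not increase
when a point is added, Mecke's formula gives
\[
\int(1-\lambda(x,\omega))^2\dd\nu(\omega)\le\|f(x,\cdot)\|_1^2+\|f(x,\cdot)\|_2^2 .
\]
Conclude by \eqref{eq:tv}, the bound $N_\psi(h)\le\psi(\sqrt m)\|h\|_2$ and the
Cauchy--Schwarz inequality.
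\end{proof}

For example, take $f\equiv m^{-2}$ with $m\ge1$, and $0<\theta<1$. Then
$\T_{\rho_1^\theta}(\mu,\nu)\le3m^{(\theta-1)/2}$, which tends to $0$ as
$m\to\infty$. The corresponding bound $\iint f\dd\sigma\dd\sigma$ derived from
\eqref{eq:DJS} equals $1$.

\subsection{Isoperimetric estimates}

Let $\sigma$ be finite. For a Borel set $A\subset\Gamma$, put
\[
b_A(\omega)=\int|\nabla_x\one_A(\omega)|\dd\sigma(x),\qquad
\rho_1(\omega,A)=\inf_{\eta\in A}\rho_1(\omega,\eta).
\]
The second function is universally measurable. The surface measure of $A$ used
in \cite{DJS} is $\E b_A$.

\begin{proposition}
If $\mu(A)>0$ and $\psi$ is a gauge which is linear on $[0,1]$, then
\[
\mu(A)\,\E\,\psi\big(\rho_1(\cdot,A)\big)\le
2\,\E\Big[\sqrt{b_A}\;\psi\big(\sqrt{b_A}\big)\Big].
\]
\end{proposition}

\begin{proof}
Take $L=\one_A/\mu(A)$. As $\nu$ is carried by $A$, we have
$\E\psi(\rho_1(\cdot,A))\le\T_{\psi\circ\rho_1}(\mu,\nu)$. If $|h|$ is the
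indicator of a set of measure $b$, the Cauchy--Schwarz inequality gives
$N_\psi(h)\le\sqrt b\,\psi(\sqrt b)$. Now apply \eqref{eq:tv}.
\end{proof}

For $\psi(r)=r$ the right side is $2\E b_A$. For $\psi(r)=r\wedge1$ it is
$2\E\min(b_A,\sqrt{b_A})$, a boundary term of the kind studied in \cite{HP2}.
The inequality is sharp up to a universal factor for every $\psi$. Indeed, let
$m=\sigma(\Lambda)$ be a positive integer and $A=\{\omega(\Lambda)\le m\}$. Then
$b_A=m\one_{\{\omega(\Lambda)=m\}}$ and
$\rho_1(\omega,A)=(\omega(\Lambda)-m)_+$, so both sides are of order
$\psi(\sqrt m)$.

\end{document}
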